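# On the Margin Distributions of Linear Prediction: Transport, Contraction, and a Complete Set of Risk Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which pairs of training and test margin distributions a linear predictor of a given norm can have when the data are split at random. Up to a universal constant, and with no logarithmic slack, the least Euclidean norm that can produce a given pair is $\sqrt N$ times an explicit transport cost between the two distributions, where $N$ is the number of points. The cost is defined through the logarithmic mean. Dually, we characterize all distribution-free uniform risk bounds: such a bound holds if and only if it follows from an inequality involving two margin values at a time. The upper bound is a contraction principle for arbitrary losses. It holds for every strongly convex regularizer, at the price of a $\sqrt{\log\log}$ factor in the norm.

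## 1 Introduction

Most guarantees for SVMs, boosting and regularized regression compare the margins $y\langle \mathbf w,\mathbf x\rangle$ on the training data with the margins on fresh data. After a tuning parameter is fixed, they say that for all $\mathbf w$,

$$\text{test average of } \ell(\text{margin})\ \le\ \text{training average of } \hat\ell(\text{margin})+\frac{F(\mathbf w)}{n}, \tag{1}$$

up to a confidence term, where $F$ is the regularizer. Kakade, Sridharan and Tewari [2008] obtained many such bounds from one estimate on the Rademacher complexity of a strongly convex $F$. This paper asks for all of them. Which bounds (1) are true? Equivalently, given the norm and the whole training margin distribution, what can the test margin distribution be?

The question goes back to Schapire et al. [1998], and to the debate over which statistic of the margins controls generalization [Breiman, 1999, Reyzin and Schapire, 2006, Gao and Zhou, 2013]. The known answers treat particular losses. The contraction principle [Ledoux and Talagrand, 1991], which underlies Bartlett and Mendelson [2002], Koltchinskii and Panchenko [2002] and Kakade et al. [2008], sees only the largest slope of the loss. Srebro et al. [2010] handle smooth losses, up to several logarithms. For a single Euclidean margin level, the exact logarithms were settled by Grønlund et al. [2020] and Larsen and Schalburg [2025]. Whole distributions have been studied for Gaussian data [Montanari and Zhou, 2022, Zhou et al., 2022] and through Wasserstein upper bounds [Boedihardjo, 2024]. We know of no earlier distribution-free characterization.

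Our results are as follows.

- **Margin distributions:** A cost $\mathcal D(\mu,\nu)$ gives, up to universal constants, the Euclidean norm needed for training margins $\mu$ and test margins $\nu$. This holds for every pair $(\mu,\nu)$.
- **Contraction:** The Lipschitz constant in the contraction principle can be replaced by the average of a function that satisfies a two-point inequality. No logarithm is lost.
- **Completeness:** Every bound (1) that is valid under random splitting follows from this principle, with $F$ multiplied by a universal constant.
- **Other regularizers:** The upper bounds hold for every strongly convex $F$, with $F$ multiplied by a $\log\log$ factor.

The upper bound uses PAC-Bayesian chaining [Audibert and Bousquet, 2007], with posteriors generated by an online learner. Describing a predictor by a learner's mistakes goes back to Zhang [2002]. We also recall the sharing of one potential across scales from recent work on restricted isometries, and we do not claim it. Our summation of least squares errors over noise levels is related to van Handel [2018] and Zadik [2026]. The new step is to let the learner's current estimates decide both where the predictor is measured and how cheaply a mistake can be named.

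## 2 Preliminaries

We absorb labels into inputs, so that $\langle \mathbf w,\mathbf x\rangle$ is the margin. Inputs lie in a finite-dimensional normed space and satisfy $\|\mathbf x\|\le1$. The regularizer $F$ is closed and 1-strongly convex with respect to the dual norm, and $\min F=0$. Hence

$$F^*(\boldsymbol\vartheta+\mathbf h)\le F^*(\boldsymbol\vartheta)+\langle\nabla F^*(\boldsymbol\vartheta),\mathbf h\rangle+\tfrac12\|\mathbf h\|^2 . \tag{2}$$

The *Euclidean case* is $F(\mathbf w)=|\mathbf w|^2/2$. Margins are clipped to $[-B,B]$, and functions on this interval are extended to $\mathbb R$ by clipping. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal.

An *experiment* consists of points $\mathbf x_1,\dots,\mathbf x_N$ and a rule that maps independent fair signs $\epsilon_1,\dots,\epsilon_N$ to a predictor $\mathbf w$. Point $i$ is a training point if $\epsilon_i=-1$, and a test point otherwise. The rule may look at all the points, since we study bounds that are uniform in $\mathbf w$. Write $f_i=\langle \mathbf w,\mathbf x_i\rangle$. The *training law* $\mu$ and the *test law* $\nu$ are the laws of the clipped $f_i$, for a uniformly random $i$, given $\epsilon_i=-1$ and $\epsilon_i=+1$ respectively. The *size* of the experiment is $\rho=\sqrt{\mathbb EF(\mathbf w)/N}$.

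Running many copies of an experiment in disjoint coordinates, with the regularizers added, leaves $\mu,\nu,\rho$ unchanged. It also makes the two empirical margin distributions concentrate at $\mu$ and $\nu$.

The *logarithmic mean* is $L(a,b)=(a-b)/(\log a-\log b)$, with $L(a,a)=a$. It is homogeneous and increasing in each argument. For $a\ge b$,

$$b\le L(a,b)\le a,\qquad \frac{a}{1+\log(a/b)}\le L(a,b)\le\frac{2a}{1+\log(a/b)} . \tag{3}$$

A pair $(\phi,A)$ of continuous functions on $[-B,B]$, with $A>0$, is *admissible* if

$$(\phi(s)-\phi(t))^2\le L(A(s),A(t))\,(s-t)^2\qquad\text{for all } s,t. \tag{4}$$

In that case $(\theta\phi,\theta^2A)$ is also admissible for every $\theta>0$. With the arithmetic mean in place of $L$, the function $\sqrt A$ would be, up to a constant, a gradient of $\phi$ in the sense of Hajłasz [1996]. Define

$$\mathcal{D}(\mu,\nu)=\sup\Big\{\int\phi\,d(\nu-\mu)\ :\ (\phi,A)\text{ admissible},\ \int A\,d(\mu+\nu)\le1\Big\}.$$

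By scaling, $\mathcal D$ is a supremum of weakly continuous functionals, so it is weakly lower semicontinuous.

## 3 Margin Distributions of Linear Function Classes

**Theorem 1.** *(Margin Distributions)*

*(a) Every Euclidean experiment satisfies $\mathcal D(\mu,\nu)\le C\rho$.*

*(b) For all probability measures $\mu,\nu$ on $[-B,B]$, there are Euclidean experiments whose laws converge weakly to $(\mu,\nu)$ and whose sizes satisfy $\limsup\rho\le C\,\mathcal D(\mu,\nu)$.*

*(c) For any $F$, every experiment satisfies $\mathcal D(\mu,\nu)\le C\rho\sqrt{\log\log(e^e+B^2/\rho^2)}$.*

Theorem 1 follows from the next two results.

**Theorem 2.** *(Contraction) Let $(\phi,A)$ be admissible with $A\ge a>0$, and let $\phi_0$ be the value of $\phi$ at a minimizer of $A$. Put $K=1$ in the Euclidean case, and $K=\log\log(e^e+B^2/a)$ in general. For any points $\mathbf x_1,\dots,\mathbf x_N$,*

$$\mathbb E\exp\Big(\frac1{B^2}\sup_{\mathbf w}\Big[\sum_i\epsilon_i(\phi(f_i)-\phi_0)-C\sum_iA(f_i)-CKF(\mathbf w)\Big]\Big)\le C .$$

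**Theorem 3.** *(Completeness) Let $\ell,\hat\ell$ be continuous. Suppose that every Euclidean experiment satisfies*

$$\int\ell\,d\nu\le\int\hat\ell\,d\mu+2\rho^2 . \tag{5}$$

*Then for every $\eta>0$ there is an admissible pair $(\phi,A)$ with*

$$\ell+cA-\eta\ \le\ \phi\ \le\ \hat\ell-cA+\eta . \tag{6}$$

If (6) can be satisfied for every $\eta$, then for all $\mu,\nu$,

$$\int\ell\,d\nu-\int\hat\ell\,d\mu\ \le\ \sup_{x\ge0}\big(\mathcal D(\mu,\nu)\sqrt x-cx\big)=\frac{\mathcal D(\mu,\nu)^2}{4c}. \tag{7}$$

By Theorem 1(a), this gives back (5) with $C\rho^2$ in place of $2\rho^2$. So (6) characterizes the valid bounds, and the only loss is a constant in front of the regularizer.

### 3.1 Examples

**(1) Lipschitz losses.** Constant $A$ gives $\mathcal D\ge W_1/\sqrt2$, where $W_p$ is the Wasserstein distance. This is the part of $\mathcal D$ that classical contraction sees.

**(2) Weak transport.** Let $(s,t)$ be any coupling of $\mu$ and $\nu$. Since $\sqrt{L(a,b)}\le\sqrt a+\sqrt b$, Cauchy–Schwarz gives

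$$\mathcal D^2\le \mathbb E\big[\mathbb E(|s-t|\mid s)^2\big]+\mathbb E\big[\mathbb E(|s-t|\mid t)^2\big].$$

This is a two-sided form of the cost of Marton [1996]. In particular, $\mathcal D\le\sqrt2\,W_2$.

**(3) Two margin values.** Let $\mu=q\delta_0+(1-q)\delta_\gamma$ and $\nu=p\delta_0+(1-p)\delta_\gamma$, with $0<m=p+q\le1$. The constraint forces $A(0)\le1/m$ and $A(\gamma)\le1$. Conversely, let $A=1/(2m)$ up to $\gamma/2$, let it fall to $1/4$ at $\gamma$ and stay there, and let $\phi$ be a ramp on $[0,\gamma/2]$. By (3),

$$\mathcal D\asymp\frac{\gamma\,|p-q|}{\sqrt{m\log(e/m)}} .$$

This is the rate of Larsen and Schalburg [2025], logarithm included.

**(4) Regular distributions.** Let $B=1$, and let $\mu,\nu$ have densities between $1/M$ and $M$. Take $\phi'(t)=(\mu-\nu)([-1,t])$, and take $\sqrt{A(t)}$ slightly larger than $\sup_s|\phi(s)-\phi(t)|/|s-t|$. The Hardy–Littlewood maximal inequality gives $\mathcal D\ge c_M\|\phi'\|_2$, and the quantile coupling gives $W_2\le C_M\|\phi'\|_2$. So here $\mathcal D$ equals $W_2$ up to constants depending on $M$.

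### 3.2 The Proof

We prove Theorem 2 in the Euclidean case, and then deduce Theorem 1. The modification for general $F$ and the proof of Theorem 3 are in the appendix.

Put $b_j=3^{-j}B$, and let $J\ge1$ be the least integer with $b_J^2\le a$. Write $\bar A=\sum_iA(f_i)$.

A *code* has three ingredients, none of which involves the signs:

- an encoder that knows $\mathbf w$ and emits $J$ random messages, with joint law $Q_{\mathbf w}$;
- a reference law $\Pi$ for the messages, which does not depend on $\mathbf w$;
- a decoder that computes bounded estimates $\hat\phi_{ij}$ of $\phi(f_i)$ from the first $j$ messages.

Let $\mathrm{KL}_j$ be the $j$th term in the chain rule for $\mathrm{KL}(Q_{\mathbf w}\|\Pi)$, and set

$$\mathrm{cost}(\mathbf w)=\sum_{j=1}^Jb_j^2\,\mathrm{KL}_j+\sum_{j=1}^Jb_j^{-2}\sum_i\mathbb E_{Q_{\mathbf w}}\big(\hat\phi_{ij}-\phi(f_i)\big)^2 .$$

**Lemma 4.** *Theorem 2 holds if some code has $\mathrm{cost}(\mathbf w)\lesssim KF(\mathbf w)+\bar A+B^2$ for all $\mathbf w$.*

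*Proof.* Put $\hat\phi_{i0}=\phi_0$. By (4), $(\phi_0-\phi(f_i))^2\le4B^2A(f_i)$. Let $D_{ij}=\hat\phi_{ij}-\hat\phi_{i,j-1}$ and

$$\Xi_j=\log\mathbb E_\Pi\exp\Big(b_j^{-2}\sum_i\epsilon_iD_{ij}-\tfrac12b_j^{-4}\sum_iD_{ij}^2\Big).$$

Then $\mathbb E_\epsilon e^{\Xi_j}\le1$. For all signs and all $\mathbf w$, the Donsker–Varadhan inequality gives

$$\mathbb E_{Q_{\mathbf w}}\sum_i\epsilon_iD_{ij}\le b_j^2\Big(\Xi_j+\sum_{l\le j}\mathrm{KL}_l\Big)+\tfrac12b_j^{-2}\,\mathbb E_{Q_{\mathbf w}}\sum_iD_{ij}^2 .$$

Sum over $j$, and bound the last error by $|\hat\phi_{iJ}-\phi(f_i)|\le b_J^2+b_J^{-2}(\hat\phi_{iJ}-\phi(f_i))^2$. Since $Nb_J^2\le\bar A$, we get

$$\sum_i\epsilon_i(\phi(f_i)-\phi_0)\le C\,\mathrm{cost}(\mathbf w)+C\bar A+\sum_jb_j^2\Xi_j .$$

Finally, $\sum_{j\ge1}b_j^2\le B^2$, so Hölder's inequality gives $\mathbb E\exp(B^{-2}\sum_jb_j^2\Xi_j)\le1$. □

**Lipschitz approximations.** For each integer $k$ such that $E_k=\{A\le e^k\}$ is nonempty, define on $[-B,B]$

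$$\Phi_k(t)=\inf_{z\in E_k}\Big[\phi(z)+\sqrt{L(e^k,A(z))}\,|t-z|\Big],\qquad d_k(t)=\inf_{z\in E_k}\frac{|t-z|}{\sqrt{1+k-\log A(z)}} .$$

The function $\Phi_k$ is $e^{k/2}$-Lipschitz. Let $k(t,b)=\min\{k:d_k(t)\le b\}$ and $\lambda(t,b)=e^{k(t,b)}$. Note that $\lambda(t,b)\le eA(t)$.

For a true value $t$, an estimate $z$ and a scale $b$, put $m=\lfloor|z-t|/b\rfloor$. The *harm* of the estimate is

$$h=\lambda(z,2b)\,e^{5m^2}\,\mathbf 1[m\ge1].$$

**Lemma 5.** *With this notation,*

$$\lambda(z,2b)\le e^{4m^2}\lambda(t,b),\qquad \lambda(t,3b)\le e^{4m^2}\lambda(z,2b). \tag{8}$$

*There is also a function $\tau$ with $\sum_j\tau(t,b_j)^2\lesssim A(t)$ such that, for all $k\ge k(z,2b)$,*

$$b^{-2}(\Phi_k(t)-\phi(t))^2\lesssim\tau(t,b)^2+h . \tag{9}$$

*Proof.* For $l\ge0$ we have $d_{k+l}(t')\le d_k(t)+|t-t'|/\sqrt{1+l}$. Taking $l=4m^2$ gives (8).

For $y,y'\in E_k$, (4) implies

$$\phi(y)-\phi(y')\le\sqrt{L(e^k,A(y))}\,|t-y|+\sqrt{L(e^k,A(y'))}\,|t-y'| .$$

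Hence $|\Phi_k(t)-\phi(y)|\le\sqrt{L(e^k,A(y))}\,|t-y|$. It follows that $\Phi_k=\phi$ on $E_k$ and, by (3), that $|\Phi_{k+1}-\Phi_k|\lesssim e^{k/2}d_k$. Thus

$$|\Phi_k(t)-\phi(t)|\lesssim\sum_{l\ge k}e^{l/2}d_l(t).$$

Define $\tau(t,b)=b^{-1}\sum_{l:\,d_l(t)\le3b}e^{l/2}d_l(t)$. Only terms with $e^l<A(t)$ are nonzero. Each term, viewed as a sequence in $j$ at $b=b_j$, has $\ell_2$ norm $\lesssim e^{l/2}$. Minkowski's inequality gives the bound on $\tau$.

The remaining terms have $k(z,2b)\le l<k(t,3b)$. By (8), they occur only if $m\ge1$, and then $d_l(t)\le4mb$. Their sum is $\lesssim mb\,e^{2m^2}\sqrt{\lambda(z,2b)}\lesssim b\sqrt h$. □

**Corrections.** Both of our codes use the following device. At scale $b$, the decoder holds estimates $z_i$ of $f_i$. Let $m_i,h_i$ be as above, and put $\lambda_i=\lambda(z_i,2b)$ and $H=\sum_ih_i$. The decoder also has numbers $\omega_{im}\in[0,1]$.

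In each round, the encoder either stops or selects a set of *correctable* indices, of total harm $H^c>0$. It draws $i$ from this set with probability $h_i/H^c$, and announces $i$, $m_i$ and a sign.

The reference law stops with probability $1/2$. Otherwise it announces $(i,m,\pm)$, where $m\ge1$, with probability $\lambda_i\omega_{im}e^{-19m^2}/Z$. Here $Z$ is the normalizer, and if $Z=0$ the reference always stops. Stopping therefore contributes at most $\log2$ to the relative entropy, and a correction contributes

$$\mathbb E\big[24m_i^2+\log(1/\omega_{im_i})\big]+\log(2Z/H^c). \tag{10}$$

**Lemma 6.** *In the Euclidean case, there is a code with $\mathrm{cost}(\mathbf w)\lesssim|\mathbf w|^2+\bar A+B^2$.*

*Proof.* Write $|\mathbf y|_R^2=\mathbf y^\top R\mathbf y$. The decoder keeps a vector $\mathbf u$, initially $0$, and weights $\alpha_{ij}$ that are nondecreasing in $j$, with $\alpha_{i1}=0$. Put

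$$M_j=b_j^{-2}\sum_i\alpha_{ij}\mathbf x_i\mathbf x_i^\top,\qquad R_j=M_j+M_j^{3/4},\qquad R_0=0 .$$

Since $M_{j+1}\succeq9M_j$ and $x^{3/4}$ is operator monotone, $R_{j+1}\succeq2R_j$. We drop the index $j$ within a stage.

*The code.* At stage $j$ the encoder sends $\mathbf Y=R\mathbf w+\frac b5R^{1/2}\mathbf g$, with $\mathbf g$ standard Gaussian. It also sends an independent copy $\mathbf Y'$. The decoder's estimates are $z_i=\langle\mathbf v,\mathbf x_i\rangle$, where

$$\mathbf v=(I+R)^{-1}(\mathbf u+\mathbf Y)=\mathbf w-\boldsymbol\beta+\boldsymbol\xi,\qquad\boldsymbol\beta=(I+R)^{-1}(\mathbf w-\mathbf u).$$

Corrections follow. They change $\mathbf u$, and hence $\boldsymbol\beta$ and the $z_i$, but they leave the noise $\boldsymbol\xi$ fixed. Define directions and weights as follows.

- If $\lambda_i>\alpha_{ij}$, put $\mathbf y_{im}=\mathbf x_i$ and $\omega_{im}=1$.
- Otherwise, let $\mathbf y_{im}$ be the projection of $\mathbf x_i$ onto the eigenspaces of $R$ with eigenvalue at least $e^{-18m^2}$, and put $\omega_{im}=\mathbf y_{im}^\top(I+R)^{-1}\mathbf y_{im}$.

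An index with $m=m_i\ge1$ is correctable if $|\langle\boldsymbol\beta,\mathbf y_{im}\rangle|\ge mb/4$. The announced sign is that of this inner product, and the decoder adds $\pm mb\,\mathbf y_{im}/(4\omega_{im})$ to $\mathbf u$. The stopping rule is given below.

At the end of the stage, the decoder sets

$$\hat\phi_{ij}=\Phi_{k(z_i,2b)}(z_i),\qquad\alpha_{i,j+1}=\max(\alpha_{ij},\lambda_i).$$

Let $\boldsymbol\beta_j$ and $H_j$ be the values at that time, with $\boldsymbol\beta_0=\mathbf w$ and $H_0=0$.

*The potential.* Let $P=(\mathbf w-\mathbf u)^\top(I+R)^{-1}(\mathbf w-\mathbf u)$, which starts at $|\mathbf w|^2$. Expanding the square shows that a correction lowers $P$ by at least $m^2b^2/(16\omega_{im})$. In particular, each stage ends.

Changing the stage also lowers $P$. Indeed, suppose $R'\succeq2R$ and $\boldsymbol\beta=(I+R)^{-1}\mathbf y$. Since $R'-R$ dominates both $R$ and $R'/2$,

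$$\begin{aligned}\mathbf y^\top\big[(I+R)^{-1}-(I+R')^{-1}\big]\mathbf y&=\min_{\mathbf p}\big(|\boldsymbol\beta-\mathbf p|^2_{I+R}+|\mathbf p|^2_{R'-R}\big)\\&\ge\tfrac12\max\big(|\boldsymbol\beta|_R^2,\ |\boldsymbol\beta|^2_{R'(I+R')^{-1}}\big).\end{aligned}$$

Apply this with $\mathbf y=\mathbf w-\mathbf u$, and separately with $\mathbf y=\mathbf x_i$. Writing $q_{ij}=\mathbf x_i^\top R_j(I+R_j)^{-2}\mathbf x_i$, we obtain

$$\sum_j\Big(|\boldsymbol\beta_j|^2_{R_j}+|\boldsymbol\beta_{j-1}|^2_{R_j(I+R_j)^{-1}}\Big)\le4|\mathbf w|^2,\qquad\sum_jq_{ij}\le2 . \tag{11}$$

*Uncorrectable harm.* Suppose $m=m_i\ge1$ and $i$ is not correctable. Then either $|\langle\boldsymbol\xi,\mathbf x_i\rangle|\ge mb/2$, or else $\lambda_i\le\alpha_{ij}$ and $|\langle\boldsymbol\beta,\mathbf x_i-\mathbf y_{im}\rangle|\ge mb/4$.

Put $\zeta_i=\langle\boldsymbol\xi,\mathbf x_i\rangle/b$. By (8), the indices of the first kind have total harm at most

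$$\Theta_j=4e\sum_iA(f_i)\,\zeta_i^2e^{36\zeta_i^2}.$$

Given the earlier stages, $\zeta_i$ is a centered Gaussian with variance $q_{ij}/25\le1/100$. So (11) gives $\mathbb E\sum_j\Theta_j\lesssim\bar A$.

On the eigenspaces where $R<e^{-18m^2}$, we have $M\preceq R^{4/3}\preceq e^{-6m^2}R$. So the indices of the second kind with a given $m$ have total harm at most $16e^{-m^2}|\boldsymbol\beta|_R^2$. Summing over $m$,

$$H-H^c\lesssim\Theta_j+|\boldsymbol\beta|_R^2 . \tag{12}$$

*The normalizer.* If $\lambda_i\le\alpha_{ij}$, then $\omega_{im}\le2e^{18m^2}q_{ij}$. Hence

$$Z\lesssim\sum_i\lambda_i\big(q_{ij}+\mathbf 1[\lambda_i>\alpha_{ij}]\big).$$

The indices with $m_i\ge1$ contribute $\lesssim H$. The others have $\lambda_i\le\lambda(f_i,b_j)\le eA(f_i)$. Put

$$V_j=\sum_iA(f_i)q_{ij}+\sum_i\lambda(f_i,b_j)\,\mathbf 1\big[j=1\text{ or }\lambda(f_i,b_j)>\lambda(f_i,9b_j)\big].$$

For each $i$, a given power of $e$ appears in the last sum for at most three values of $j$. With (11), this gives $\sum_jV_j\lesssim\bar A$.

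It remains to count indices with $j\ge2$ and $\lambda(f_i,b_j)=\lambda(f_i,3b_{j-1})>\alpha_{ij}$. By (8), each of these had harm at least $\lambda(f_i,b_j)$ at the end of stage $j-1$. Therefore

$$Z\lesssim H+V_j+H_{j-1}. \tag{13}$$

*Stopping.* The encoder continues for as long as

$$H^c>V_j+\Theta_j+|\boldsymbol\beta|_R^2+\tfrac12H_{j-1}.$$

While it continues, (12) and (13) give $Z\lesssim H^c$. So (10) is $\lesssim\mathbb E[m_i^2/\omega_{im_i}]$, which is at most $16b^{-2}$ times the expected drop in $P$. All corrections and stops together therefore contribute $\lesssim|\mathbf w|^2+B^2$ to the cost.

When the encoder stops, $H_j\le\frac12H_{j-1}+C(V_j+\Theta_j+|\boldsymbol\beta_j|^2_{R_j})$. Also, $\lambda_i\le eA(f_i)+h_i$ always holds. Consequently,

$$\mathbb E\sum_jH_j+\mathbb E\sum_i\alpha_{i,J+1}\lesssim\bar A+|\mathbf w|^2 . \tag{14}$$

*The Gaussian messages.* Let $\chi(x)=\min(x^{3/2},x^{1/2})$. For $\sigma\ge0$ we have $\sum_jb_j^2\chi(\sigma/b_j^2)\lesssim\sigma$. Apply this to the eigenvalues of $b_J^2M_J$, which dominates every $b_j^2M_j$. This gives

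$$\sum_jb_j^2\operatorname{tr}\chi(M_j)\lesssim\sum_i\alpha_{iJ}. \tag{15}$$

Let $\mathbf v_j'=\mathbf w-\boldsymbol\beta_j+\boldsymbol\xi_j'$ be the final estimate of stage $j$, computed with $\mathbf Y'$ in place of $\mathbf Y$. Put $\mathbf v'_0=0$. Under $\Pi$, let the two Gaussian messages of stage $j$ be independent, with mean $R_j\mathbf v'_{j-1}$ and covariance $(b_j/5)^2(R_j+R_j^2)$. Each has conditional relative entropy

$$\tfrac12\operatorname{tr}\big[\log(I+R_j)-R_j(I+R_j)^{-1}\big]+\frac{25}{2b_j^2}\,\big|\boldsymbol\beta_{j-1}-\boldsymbol\xi'_{j-1}\big|^2_{R_j(I+R_j)^{-1}} .$$

The trace is $\lesssim\operatorname{tr}\chi(M_j)$. The copy $\mathbf Y'$ plays no part in determining $R_j$. So, conditionally on $R_{j-1}$ and $R_j$,

$$\mathbb E|\boldsymbol\xi'_{j-1}|^2_{R_j(I+R_j)^{-1}}\lesssim b_j^2\operatorname{tr}\big[R_j(I+R_j)^{-1}R_{j-1}(I+R_{j-1})^{-2}\big]\lesssim b_j^2\operatorname{tr}\chi(M_j).$$

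The last step uses $R_{j-1}(I+R_{j-1})^{-2}\preceq R_j(I+R_j)^{-1}$. By (11), (14) and (15), the Gaussian messages contribute $\lesssim|\mathbf w|^2+\bar A$ to the cost.

*The errors.* By (9), at the end of stage $j$,

$$b^{-2}(\hat\phi_{ij}-\phi(f_i))^2\lesssim b^{-2}\lambda_i(z_i-f_i)^2+\tau(f_i,b)^2+h_i .$$

Lemma 5 and (14) bound the sums of the last two terms. For the first term there are three cases.

- If $m_i\ge1$, it is $\lesssim h_i$.
- If $m_i=0$ and $\lambda_i>\alpha_{ij}$, it is at most $\alpha_{i,j+1}$. The nonzero weights are powers of $e$, so these terms sum over $j$ to $\lesssim\alpha_{i,J+1}$.
- The remaining indices contribute at most $2|\boldsymbol\beta_j|^2_{R_j}+2|\boldsymbol\xi|^2_{R_j}$ in total. Given the earlier stages, $\mathbb E|\boldsymbol\xi|^2_{R_j}\lesssim b_j^2\operatorname{tr}\chi(M_j)$.

Now (11), (14) and (15) finish the proof. □

Lemmas 4 and 6, with Lemma 10 in the appendix, prove Theorem 2.

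*Proof of Theorem 1.* For (a) and (c), let $(\phi,A)$ be admissible with $\int A\,d(\mu+\nu)\le1$. Apply Theorem 2 and Jensen's inequality to $(\theta\phi,\theta^2(A+1))$, with $a=\theta^2$. This gives

$$\theta\int\phi\,d(\nu-\mu)\lesssim\theta^2+K\rho^2+B^2/N .$$

Running many copies of the experiment removes the last term. If $\rho=0$, the rule is constant and $\mu=\nu$. Otherwise, take $\theta=\rho$ for (a), and $\theta=\rho\sqrt{\log\log(e^e+B^2/\rho^2)}$ for (c).

For (b), let $\mathcal C$ be the weak closure of the set of triples $(\mu,\nu,r)$ such that some Euclidean experiment has laws $\mu,\nu$ and $2\rho^2\le r$. Combining experiments in disjoint coordinates shows that $\mathcal C$ is convex.

Suppose $(\mu,\nu,r)\notin\mathcal C$. By Hahn–Banach, there are continuous $\ell,\hat\ell$ and $\kappa\ge0$ such that $\int\ell\,d\nu-\int\hat\ell\,d\mu-\kappa r$ is positive at this triple and nonpositive on $\mathcal C$. Increasing $\kappa$ slightly and rescaling, we may take $\kappa=1$. Then (5) holds, so Theorem 3 and (7) give $r<\mathcal D(\mu,\nu)^2/(4c)$. Hence $(\mu,\nu,\mathcal D(\mu,\nu)^2/(4c))\in\mathcal C$. □

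## 4 Corollaries

We now take an i.i.d. sample of size $n$. Write $\mathcal L_\phi(\mathbf w)$ and $\hat{\mathcal L}_\phi(\mathbf w)$ for the population and sample averages of $\phi(\langle\mathbf w,\mathbf x\rangle)$.

### 4.1 Risk Bounds

**Corollary 7.** *Let $(\phi,A)$ and $K$ be as in Theorem 2. With probability at least $1-\delta$, for all $\mathbf w$,*

$$\mathcal L_\phi(\mathbf w)\le\hat{\mathcal L}_\phi(\mathbf w)+C\big(\mathcal L_A(\mathbf w)+\hat{\mathcal L}_A(\mathbf w)\big)+C\,\frac{KF(\mathbf w)+B^2\log(e/\delta)}n .$$

*Proof.* With the constant $C$ of Theorem 2, let

$$X=\sup_{\mathbf w}\big[n(\mathcal L_\phi-\hat{\mathcal L}_\phi)-Cn(\mathcal L_A+\hat{\mathcal L}_A)-2CKF\big].$$

By Jensen's inequality, replacing the population by a ghost sample can only increase $\mathbb Ee^{X/(2B^2)}$. After randomly swapping the paired points, the supremum is at most the sum of two suprema of the kind in Theorem 2. Cauchy–Schwarz gives $\mathbb Ee^{X/(2B^2)}\le C$. Now apply Markov's inequality. □

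### 4.2 Margin Bounds

In the usual margin bound, the complexity term contains the factor $1/\gamma$. Here $1/\gamma^2$ is replaced by the sample average of the inverse squared margins, at no logarithmic cost.

**Corollary 8.** *In the Euclidean case, fix $\gamma\le B$ and $0<\theta\le\gamma^2$. With probability at least $1-\delta$, for all $\mathbf w$, the clipped sample margins $f_i$ satisfy*

$$\Pr(\langle\mathbf w,\mathbf x\rangle\le0)\le\frac{|\{i:f_i<\gamma\}|}n+\frac{C\theta}n\sum_i\frac1{\max(|f_i|,\gamma)^2}+C\,\frac{|\mathbf w|^2+B^2\log(e/\delta)}{\theta n}.$$

*Proof.* Let $\phi$ be the ramp that falls from $1$ to $0$ on $[0,\gamma]$, and let $A(t)=4/\max(|t|,\gamma)^2$. The pairs $(\phi,A)$ and $(A,16A/\gamma^4)$ satisfy (4), even with $L$ replaced by the minimum.

Put $\Gamma=(|\mathbf w|^2+B^2\log(e/\delta))/n$. Corollary 7 for the second pair, scaled by $c\gamma^4$, gives $\mathcal L_A\le2\hat{\mathcal L}_A+C\Gamma/\gamma^4$. Substitute this into Corollary 7 for $(\theta\phi,\theta^2A)$. □

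### 4.3 Sharpness for I.I.D. Samples

**Corollary 9.** *Suppose $\mu\le2\nu$. There are Euclidean problems with $n\to\infty$ in which, with probability tending to one, some $\mathbf w$ with $|\mathbf w|^2/n\le C\,\mathcal D(\mu,\nu)^2+o(1)$ has sample margin distribution tending to $\mu$ and population margin distribution tending to $\nu$.*

*Proof.* Put $\nu'=2\nu-\mu$. Since $\mu+\nu\le\frac32(\mu+\nu')$, we have $\mathcal D(\mu,\nu')\le\sqrt6\,\mathcal D(\mu,\nu)$. Take many copies of an experiment from Theorem 1(b) for $(\mu,\nu')$, and let the population be uniform on the resulting $N$ points.

Draw a sample whose size is Poisson with mean $N\log2$. Each point is seen independently with probability $1/2$. Treat the seen points as training points and apply the rule. By the law of large numbers, the sample distribution approaches $\mu$, the population distribution approaches $(\mu+\nu')/2=\nu$, and $F(\mathbf w)/N$ concentrates. This sample can be coupled with one of size $n=\lfloor N\log2\rfloor$ so that the two differ in $o(n)$ points with probability tending to one. □

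## 5 Discussion: Two Ways to Overfit

The lower bound uses only two mechanisms. A predictor can memorize single points. It can also move whole clusters that happen to be unevenly divided between training and test. For a given norm and loss gap, the second mechanism needs an unusually uneven cluster, and the probability of finding one produces the logarithmic mean. Theorem 1 says that, as far as margin distributions can tell, no Euclidean data set allows more overfitting than these two mechanisms, up to a constant in the norm.

Two limitations remain. First, we have not shown that the $\log\log$ factor for general $F$ is necessary. Second, our characterization covers all pairs under random splitting, but against the population it is shown to be sharp only when $\mu\le2\nu$. Corollary 7 itself needs no such restriction.

## Appendix

**Lemma 10.** *For any $F$, there is a code with $\mathrm{cost}(\mathbf w)\lesssim\log(eJ)F(\mathbf w)+\bar A+B^2$.*

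Since $\log(eJ)\lesssim\log\log(e^e+B^2/a)$, this is what Lemma 4 requires.

*Proof.* Stage $j$ begins with corrections, with all $\omega_{im}=1$. The estimates are $z_i=\langle\nabla F^*(\boldsymbol\vartheta),\mathbf x_i\rangle$, where $\boldsymbol\vartheta$ starts at $0$ and is carried between stages. A correction adds $\operatorname{sign}(f_i-z_i)\,m_ib_j\mathbf x_i$ to $\boldsymbol\vartheta$. By (2), it lowers the nonnegative potential $F(\mathbf w)+F^*(\boldsymbol\vartheta)-\langle\mathbf w,\boldsymbol\vartheta\rangle$ by at least $m_i^2b_j^2/2$. This potential starts at $F(\mathbf w)$.

The encoder continues while $H>\bar A/J$, and every index with $m_i\ge1$ is correctable. Since $Z\le e\bar A+H$, we have $Z/H\le eJ+1$. By (10), corrections and stops contribute $\lesssim\log(eJ)F(\mathbf w)+B^2$ to the cost.

Let $z_{ij}$ be the final estimates of stage $j$. Put $\alpha_{ij}=\max_{l\le j}\lambda(z_{il},2b_l)$ and $\alpha_{i0}=0$. The final harms sum over all stages to at most $\bar A$, so $\sum_i\alpha_{iJ}\lesssim\bar A$.

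The encoder next sends $Y_{ij}=f_i+b_j^2g_{ij}/\sqrt{\alpha_{ij}}$, with independent standard Gaussians $g_{ij}$. These do not affect later corrections, so we condition on all the corrections. The decoder computes

$$\mathbf v_j=\operatorname*{argmin}_{\mathbf v}\ F(\mathbf v)+\frac1{2b_j^2}\sum_i\alpha_{ij}\big(Y_{ij}-\langle\mathbf v,\mathbf x_i\rangle\big)^2,\qquad\hat\phi_{ij}=\Phi_{\log\alpha_{ij}}(\langle\mathbf v_j,\mathbf x_i\rangle).$$

Write $r_i(\mathbf v)=\langle\mathbf v,\mathbf x_i\rangle-f_i$ and $\mathcal E_j=b_j^{-2}\,\mathbb E\sum_i\alpha_{ij}r_i(\mathbf v_j)^2$. Define

$$\Psi(\alpha,b)=\mathbb E\max_{\mathbf v}\Big[\sum_i\sqrt{\alpha_i}\,g_ir_i(\mathbf v)-\frac1{2b^2}\sum_i\alpha_ir_i(\mathbf v)^2-F(\mathbf v)\Big].$$

Then $\Psi\ge-F(\mathbf w)$ and $\Psi(0,b)=0$. The maximizer at $(\alpha_{\cdot j},b_j)$ is $\mathbf v_j$. Using it as a candidate at scale $b_{j-1}$ gives the first inequality in

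$$\Psi(\alpha_{\cdot j},b_j)+\tfrac49\mathcal E_j\ \le\ \Psi(\alpha_{\cdot j},b_{j-1})\ \le\ \Psi(\alpha_{\cdot,j-1},b_{j-1})+\tfrac12\sum_i(\alpha_{ij}-\alpha_{i,j-1}).$$

For the second inequality, discard the additional quadratic terms. Split each Gaussian coefficient into independent parts with variances $\alpha_{i,j-1}$ and $\alpha_{ij}-\alpha_{i,j-1}$. Given the first parts, the maximum is a mean-zero term plus the conjugate of a 1-strongly convex function. Apply (2) to this conjugate, adding the second parts one at a time, as in Lemma 2 of Kakade et al. [2008].

Telescoping gives $\sum_j\mathcal E_j\lesssim F(\mathbf w)+\bar A$. Together with (9), this bounds the error part of the cost.

Under $\Pi$, let $Y_{ij}$ be Gaussian with its true variance. Its mean is $\langle\mathbf v_{j-1},\mathbf x_i\rangle$ if $\alpha_{ij}=\alpha_{i,j-1}$, and $z_{ij}$ otherwise. Indices of the first kind contribute $\lesssim\mathcal E_{j-1}$ to $b_j^2\mathrm{KL}_j$. An index of the second kind contributes $\alpha_{ij}(z_{ij}-f_i)^2/(2b_j^2)\lesssim\alpha_{ij}+h_i$. The weights are powers of $e$, so these contributions sum to $\lesssim\bar A$. □

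*Proof of Theorem 3.* Define

$$\ell_*(t)=\max_y\big[\ell(y)-2(t-y)^2\big]-\eta,\qquad\hat\ell_*(t)=\min_y\big[\hat\ell(y)+2(t-y)^2\big]+\eta .$$

Let $G=(\hat\ell_*-\ell_*)/2$ and $\mathrm{mid}=(\hat\ell_*+\ell_*)/2$. These functions are continuous.

**Step 1: a family of experiments.** Fix $s,t\in[-B,B]$ and $n\ge1$. Use the points $\mathbf x_{pi}=(\mathbf e_0+\mathbf e_p+\mathbf e_{pi})/\sqrt3$ for $1\le p\le M$ and $1\le i\le n$, where the $\mathbf e$'s are orthonormal. For any cluster values $v_p\in\{s,t\}$ and any desired margins $f_{pi}$, the predictor

$$\mathbf w=\sqrt3\Big(s\,\mathbf e_0+\sum_p(v_p-s)\mathbf e_p+\sum_{p,i}(f_{pi}-v_p)\mathbf e_{pi}\Big)$$

has those margins. Choose the $v_p$ and $f_{pi}$ optimally given the signs, apply (5), and let $M\to\infty$. If $X$ is a sum of $n$ fair signs, this gives

$$\mathbb E\max_{v\in\{s,t\}}\big[X\,\mathrm{mid}(v)-nG(v)-2(v-s)^2\big]\le-n\eta . \tag{16}$$

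Taking $s=t$ shows that $G\ge\eta$. So $U(t)=[\ell_*(t),\hat\ell_*(t)]$ is an interval.

**Step 2: two-point inequalities.** Put $r=|s-t|$, $g=G(s)$, $g'=G(t)$ and $\Delta=\operatorname{dist}(U(s),U(t))$. We claim that

$$\Delta\big(1+\log_+(\Delta/g)\big)\lesssim r^2,\qquad\Delta^2\lesssim r^2L(g,g'). \tag{17}$$

Assume $\Delta>0$, so that $|\mathrm{mid}(t)-\mathrm{mid}(s)|=\Delta+g+g'$. Subtracting the term $v=s$ in (16) gives

$$\mathbb E\big[X(\Delta+g+g')-n(g'-g)-2r^2\big]_+\le ng . \tag{18}$$

With $n=1$ we get $\Delta\le2r^2$. With $n=\lceil4r^2/\Delta\rceil\le6r^2/\Delta$, the event $X=n$ gives $2^{-n}\Delta\le2g$. This proves the first claim.

For the second claim, assume by symmetry that $g\le g'$. If $\Delta\le8g'$, it follows from the first claim and (3), because $x/(1+\log_+(x/g))$ is increasing.

If $\Delta>8g'$, take $n=\lceil r^2/g'\rceil\le2r^2/g'$, and put $y=4ng'/\Delta<n/2$. Then (18) implies $\mathbb E[X\Delta-3ng']_+\le ng$. It follows that $y\ge\mathbb EX_+\gtrsim\sqrt n$ and $\Pr(X\ge y)\le g/g'$. The standard binomial estimate $\Pr(X\ge y)\ge ce^{-Cy^2/n}$, valid for $0\le y\le n/2$, now gives

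$$1+\log(g'/g)\lesssim y^2/n\lesssim r^2g'/\Delta^2 .$$

By (3), this is the second claim.

**Step 3: a regular minorant of $G$.** Let $\alpha(t)$ be the least $\alpha$ for which some $z$, called a *witness*, satisfies

$$G(z)\le\alpha,\qquad(t-z)^2\le\alpha\big(1+\log(\alpha/G(z))\big).$$

The minimum exists by compactness, and $\eta\le\alpha\le G$. A witness for $\alpha$ at $t$ is a witness for $(\sqrt\alpha+|s-t|)^2$ at $s$. So $\sqrt\alpha$ is 1-Lipschitz.

Suppose $\alpha(t)\ge4\alpha(s)$, and let $z$ be a witness at $s$. By the minimality of $\alpha(t)$,

$$|t-z|\ge\sqrt{\alpha(t)\big(1+\log(\alpha(t)/G(z))\big)},$$

while $|s-z|$ is at most half of the right side. Using (3), we conclude that

$$\alpha(t)\le2|s-t|\sqrt{L(\alpha(s),\alpha(t))}\qquad\text{whenever }\alpha(t)\ge4\alpha(s). \tag{19}$$

**Step 4: a selection.** Let $z$ be a witness at $t$. The first inequality of (17), with $g=G(z)$, gives $\operatorname{dist}(U(z),U(t))\lesssim\alpha(t)$. The interval $U(z)$ has length at most $2\alpha(t)$, and $U(t)$ has at least this length. So we can choose $\psi(t)$ within $C\alpha(t)$ of every point of $U(z)$, and with

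$$[\psi(t)-\alpha(t),\ \psi(t)+\alpha(t)]\subseteq U(t). \tag{20}$$

Now let $\alpha(s)\le\alpha(t)$, with witnesses $z$ at $s$ and $z'$ at $t$. By (3), both $|s-z|$ and $|t-z'|$ are at most $\sqrt2\,\alpha(t)/\sqrt{L(G(z),G(z'))}$. The second inequality of (17), applied to $z$ and $z'$, therefore gives

$$|\psi(s)-\psi(t)|\lesssim\alpha(t)+|s-t|\sqrt{L(\alpha(s),\alpha(t))}. \tag{21}$$

**Step 5: smoothing.** Put $t_0=-B$ and $t_{p+1}=t_p+\sqrt{\alpha(t_p)}/4$, for as long as these nodes stay in $[-B,B]$. Let $\phi$ interpolate $\psi$ linearly between the nodes, and let it be constant after the last one.

If $t'$ is a node used to define $\phi(t)$, then $|t-t'|\le\sqrt{\alpha(t')}/3$ and $\alpha(t)\le16\alpha(t')/9$. By (20),

$$\psi(t')\le\hat\ell(t)+\eta+2(t-t')^2-\alpha(t')\le\hat\ell(t)+\eta-\alpha(t)/3 .$$

The lower bound is symmetric. Hence

$$\ell+\alpha/3-\eta\ \le\ \phi\ \le\ \hat\ell-\alpha/3+\eta .$$

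It remains to check admissibility. By (21), $|\phi-\psi|\lesssim\alpha$, and $|\phi'|\lesssim\sqrt\alpha$ away from the nodes. Let $\alpha(s)\le\alpha(t)$.

- If $|s-t|\le\sqrt{\alpha(t)}/2$, then $\alpha\asymp\alpha(t)$ between $s$ and $t$, and we integrate $\phi'$.
- Otherwise, $\alpha(t)\lesssim|s-t|\sqrt{L(\alpha(s),\alpha(t))}$. This follows from (19) if $\alpha(t)\ge4\alpha(s)$, and from $L\ge\alpha(t)/4$ if not. We then apply (21).

In both cases, $(\phi(s)-\phi(t))^2\lesssim L(\alpha(s),\alpha(t))(s-t)^2$. So $(\phi,C\alpha)$ is admissible, and it satisfies (6). □
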